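# On the extremality of constant covolatility for realized covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many covolatility processes share one integrated covariance (ICV) matrix. We ask whether the constant one gives the realized covariance (RCV) matrix with the least dispersed spectrum. For nonrandom covolatility, we show that it minimizes $E\operatorname{tr}f(\mathrm{RCV})$, for every dimension $p$ and every number $n$ of returns, *if and only if $f'$ is operator monotone*. The same characterization holds for limiting spectral distributions at each fixed ratio $p/n\to y$. Thus time variation always lowers the expected log-determinant, whereas it can move the third moment in either direction. The proof rests on an exact identity for two real Gaussian vectors. We then show that the limiting inequality survives arbitrary leverage and endogenous observation times, provided the covolatility is bounded and the ICV can be approximated from a list of $\exp\{o(p^2)\}$ matrices. The order $p^2$ is sharp. As a consequence, when $y\le1$, inverting the Marčenko–Pastur equation from RCV can only overstate the dispersion of the ICV spectrum.

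*Keywords:* realized covariance matrix, Marčenko–Pastur equation, operator monotone function, Wishart matrix, leverage effect.

## 1. Introduction

### 1.1. Background

Let the log prices of $p$ assets follow
$$dX_t=\mu_t\,dt+\Theta_t\,dW_t,\qquad 0\le t\le1,$$
where $W$ is a $p$-dimensional standard Brownian motion in a filtration $(\mathcal F_t)$. The $p\times p$ matrix process $\Theta$ is the *covolatility*, and we write $c_t=\Theta_t\Theta_t^T$. Prices are recorded at times $0=\tau_0\le\dots\le\tau_n=1$. Put
$$x_\ell=X_{\tau_\ell}-X_{\tau_{\ell-1}},\qquad A_\ell=\int_{\tau_{\ell-1}}^{\tau_\ell}c_t\,dt .$$
The ICV matrix and its standard estimator, the RCV matrix, are
$$\Sigma_p=\sum_{\ell=1}^nA_\ell,\qquad \Sigma_p^{\rm RCV}=\sum_{\ell=1}^nx_\ell x_\ell^T .$$

### 1.2. Random matrix theory for constant covolatility

Zheng and Li (2011) pair each covolatility process with the constant process $\Sigma_p^{1/2}$, which has the same ICV. With zero drift and equally spaced times, its RCV is the Wishart matrix
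$$\Sigma_p^{\rm RCV^0}=\frac1n\sum_{\ell=1}^n\Sigma_p^{1/2}Z_\ell Z_\ell^T\Sigma_p^{1/2},\qquad Z_\ell\ \text{i.i.d. }N(0,I).$$
Write $F^B$ for the empirical spectral distribution (ESD) of a symmetric matrix $B$. The limiting spectral distribution (LSD) of this benchmark is classical.

**Proposition 1** (Silverstein, 1995). *If $p/n\to y\in(0,\infty)$ and the nonrandom matrices $\Sigma_p$ satisfy $F^{\Sigma_p}\to H$, then the ESD of $\Sigma_p^{\rm RCV^0}$ converges almost surely to a distribution $F^{y,H}$. Its Stieltjes transform $m(z)=\int(x-z)^{-1}dF^{y,H}(x)$ satisfies*
$$m(z)=\int\frac{dH(x)}{x\{1-y(1+zm(z))\}-z},\qquad \operatorname{Im}z>0.\tag{1.1}$$

The law $F^{y,H}$ has mass at least $1-1/y$ at zero. If $H$ has compact support, then so does $F^{y,H}$, and the two have the same mean.

### 1.3. Time-varying covolatility

Zheng and Li showed that time variation changes the LSD of RCV. They computed the LSD in the class $\mathcal C$, where $\Theta_t=\gamma_t\Lambda$ with $\gamma_t$ scalar. They also remarked, for $\Lambda=I$, that the departure from the benchmark grows with the variability of $\gamma$.

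We ask whether the departure has a direction. *Among all covolatility processes with a given ICV, does the constant one disperse the eigenvalues least, and in what sense?*

In class $\mathcal C$, with nonrandom coefficients and zero drift, the answer is easy. There RCV equals $\sum w_\ell\xi_\ell\xi_\ell^T$ with i.i.d. vectors $\xi_\ell$. For convex $f$, the expectation of $\operatorname{tr}f(\mathrm{RCV})$ is symmetric and convex in the weights, so equal weights minimize it. This is the argument of Marshall and Proschan (1965).

Outside class $\mathcal C$ the argument is unavailable, and its conclusion is false. If one asset is calm while another is turbulent, their realized covariance is more accurate than under constant covolatility. For some convex $f$ this gain outweighs the losses. We determine exactly the functions for which it never does.

Earlier work mainly identifies the limit for a given model. Heinrich and Podolskij (2014) obtain moment formulas for step covolatility. Mei, Wang and Yao (2023) treat simultaneously diagonalizable covariances. Hachem, Loubaton and Najim (2007) and Wagner et al. (2012) give deterministic equivalents for independent columns. These results are asymptotic and exclude leverage, that is, dependence of $\Theta$ on $W$. Zheng and Li (2011) and Xia and Zheng (2018) allow leverage within class $\mathcal C$. Liu et al. (2025) describe the relation between the LSDs of RCV and ICV in a general stochastic volatility model as unknown.

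The closest comparisons that we know concern particular models. El Karoui (2010) compares Markowitz risk under elliptical and Gaussian sampling. Jorswieck and Boche (2007) survey majorization results for the capacity of channels with separable covariance. Ding and Zheng (2024) show that scalar BEKK dynamics can inflate the second spectral moment relative to i.i.d. sampling. Our finite-sample result is a matrix counterpart of Hoeffding's (1956) theorem on the extremality of identically distributed trials.

Section 2 states the results and Section 3 proves them. Section 4 gives two explicit examples, and Section 5 concludes.

*Notation.* The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Inequalities between symmetric matrices refer to the positive semidefinite order, and $B_+$ is the positive part of $B$. For a distribution $F$ on $[0,\infty)$ and $s,\theta>0$, put
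$$U_F(s)=\int\log(s+x)\,dF(x),\qquad \psi(\theta)=\theta-1-\log\theta .$$

## 2. Main results

### 2.1. The class $\mathcal L$

A function $g$ on $(0,\infty)$ is *operator monotone* if $0<A\le B$ implies $g(A)\le g(B)$ for matrices of every size.

**Definition 1.** The class $\mathcal L$ consists of the continuous functions $f$ on $[0,\infty)$ that have an operator monotone derivative on $(0,\infty)$. For distributions on $[0,\infty)$ with finite means, we write $F\succeq F'$ if $\int f\,dF\ge\int f\,dF'$ for all $f\in\mathcal L$.

Members of $\mathcal L$ are convex and grow at most quadratically. Examples are
$$x\log x,\qquad -\log(s+x)\ \ (s>0),\qquad x^a\ \ (1\le a\le2),\qquad -x^a\ \ (0<a\le1).$$
The convex functions $x^3$, $1/(s+x)$ and $(x-1)_+$ are not in $\mathcal L$. The same class appears in inequalities for principal submatrices; see Audenaert, Hiai and Petz (2010) and Friedland and Gaubert (2013).

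### 2.2. An exact comparison with the Wishart matrix

In this subsection the drift is zero.

**Theorem 1.** *Let $f$ be continuous on $[0,\infty)$ with at most polynomial growth, and fix $y\in(0,\infty)$. The following are equivalent.*

*(a) $f\in\mathcal L$.*

*(b) For all $p$ and $n$, all nonrandom square-integrable $\Theta$ and all nonrandom observation times,*
$$E\operatorname{tr}f(\Sigma_p^{\rm RCV})\ \ge\ E\operatorname{tr}f(\Sigma_p^{\rm RCV^0}).\tag{2.1}$$

*(c) Suppose that $p/n\to y$, the times are equally spaced, and $\Theta$ is nonrandom, diagonal, bounded uniformly in $p$ and constant on each half of $[0,1]$. Whenever ICV and RCV have nonrandom LSDs $H$ and $F$, one has $\int f\,dF\ge\int f\,dF^{y,H}$.*

In (b) the matrices $c_t$ need not commute, be invertible or be bounded. If $\Theta$ and the times are random but jointly independent of $W$, then (2.1) holds conditionally on them.

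**Theorem 2.** *Let $f\in\mathcal L$, and let the observation times be nonrandom.*

*(i) If $\Theta$ is nonrandom and $f$ is not affine, equality holds in (2.1) if and only if $A_1=\dots=A_n$.*

*(ii) If $\Theta$ is nonrandom and the times are equally spaced, then $E\operatorname{tr}f(\mathrm{RCV})$, computed for the spot covariance $\Sigma_p+r(c_t-\Sigma_p)$, is nondecreasing in $r\in[0,1]$.*

*(iii) Inequality (2.1) also holds for random $\Theta$, if $\Sigma_p$ is nonrandom and the path of $\Theta$ on each interval $(\tau_{\ell-1},\tau_\ell]$ is $\mathcal F_{\tau_{\ell-1}}$-measurable.*

Part (ii) gives a precise form to the remark of Zheng and Li, for arbitrary matrix-valued paths. Part (iii) shows that adapting the covolatility to past returns brings no gain.

Both theorems come from an identity for two returns. For $C>0$ and independent $\xi_\ell\sim N(0,A_\ell)$, write
$$\Phi_C(A_1,\dots,A_k)=E\log\det\Big(C+\sum_{\ell=1}^k\xi_\ell\xi_\ell^T\Big).$$

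**Proposition 2.** *Let $A,B\ge0$ be $p\times p$ and put $\bar A=(A+B)/2$. Let $\Gamma$ be a $2\times p$ matrix of independent standard normals, and set $P=I_2+\Gamma A\Gamma^T$ and $Q=I_2+\Gamma B\Gamma^T$. Then*
$$\Phi_I(\bar A,\bar A)-\Phi_I(A,B)=-E\log\left(1-\frac{(\sqrt{\det P}-\sqrt{\det Q})^2}{\det(P+Q)}\right).\tag{2.2}$$
*For every $C>0$, the function $r\mapsto\Phi_C\big(\bar A+r(A-\bar A),\,\bar A+r(B-\bar A)\big)$ is nonincreasing on $[0,1]$. Its values at $0$ and $1$ differ unless $A=B$.*

**Remark 1.** The inequality depends on the returns being real. Take $p=n=2$ and $A_\ell=e_\ell e_\ell^T$, where $e_1,e_2$ are the coordinate vectors. Then $E\log\det\mathrm{RCV}$ equals its Wishart value. For circular complex Gaussian returns it exceeds the Wishart value by $2\log2-1$, so the complex analogue of Theorem 1 is false. The logarithm is also needed: here $E\det\mathrm{RCV}=1$, against $1/2$ for the Wishart matrix. This reversal is an instance of the van der Waerden inequality for mixed discriminants (Gurvits, 2006).

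**Corollary 1.** *Fix $n$ and $\Sigma_p>0$. Among the models in Theorem 1(b) and Theorem 2(iii), constant covolatility with equally spaced times minimizes the risk of RCV under squared Frobenius loss, von Neumann loss, squared Bures–Wasserstein distance and, if $n\ge p$, Stein's loss.*

### 2.3. Leverage and endogenous observation times

We now allow any progressively measurable $\Theta$. The returns need not be Gaussian, even conditionally on the past. In the following assumptions, $K$ and $\kappa$ do not depend on $p$.

- **(A.i)** $\|c_t\|\le K$ for all $t$.
- **(A.ii)** The $\tau_\ell$ are stopping times, and $\tau_\ell-\tau_{\ell-1}\le\kappa/n$.
- **(A.iii)** Every coordinate of $\mu_t$ is bounded by $K$ in absolute value.
- **(A.iv)** There are $\mathcal F_0$-measurable matrices $M_1,\dots,M_J\ge0$, with $J=J_p$ nonrandom, such that
$$\log J=o(p^2),\qquad \min_j\|\Sigma_p-M_j\|_1=o_P(p).$$

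Assumption (A.iv) concerns only the integrated matrix. It does not limit how many Brownian coordinates drive $\Theta$, whereas Zheng and Li allow $o(p)$ of them. It holds in each of the following cases.

1. The ICV is $\mathcal F_0$-measurable. Take $J=1$.
2. The process is in class $\mathcal C$, with $\Lambda$ nonrandom and bounded in norm and with any bounded adapted $\gamma$. Discretize the scalar $\int\gamma_t^2dt$.
3. Each asset has its own volatility and leverage effect: $\Theta_t=\operatorname{diag}(\sigma_t^{(1)},\dots,\sigma_t^{(p)})\Lambda$. Here $\Lambda$ is as in case 2, and the $\sigma^{(j)}$ are bounded and continuous in $L^1$, uniformly in $t$, $j$ and $p$. Round times and values to grids of mesh $1/\lfloor\sqrt p\rfloor$. This changes $\Sigma_p$ by $o_P(p)$ in trace norm and gives $\log J=O(p^{3/2}\log p)$.

**Theorem 3.** *Assume (A.i)–(A.iv) and $p/n\to y\in(0,\infty)$. Suppose that the ESDs of ICV and RCV converge weakly, in probability, to possibly random distributions $H$ and $F$. Then, almost surely,*
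$$F\succeq F^{y,H}.$$
*Moreover, $F=F^{y,H}$ if and only if $\int\sqrt x\,dF=\int\sqrt x\,dF^{y,H}$.*

**Remark 2.** The order $p^2$ in (A.iv) is sharp. For fixed $\varepsilon>0$, a volume argument covers $\{0\le M\le KI\}$ by $\exp\{O(p^2)\}$ trace-norm balls of radius $\varepsilon p$. Thus every bounded model meets (A.iv) at each fixed accuracy if $o(p^2)$ is relaxed to $O(p^2)$. Section 4.2 gives a bounded model in which the conclusion fails.

Theorem 3 follows from a nonasymptotic bound.

**Proposition 3.** *Assume (A.i), (A.ii) and zero drift. Let $M_1,\dots,M_J\ge0$ be $\mathcal F_0$-measurable and let $s,u>0$. Put $\beta=1/s+K/s^2$ and $F_p^0=F^{p/n,\,F^{\Sigma_p}}$. With probability at least $1-e^{-u}-e^{-np/2}$,*
$$\log\det(sI+\Sigma_p^{\rm RCV})\le p\,U_{F_p^0}(s)+\frac Ks+2\beta\min_j\|\Sigma_p-M_j\|_1+4K\kappa\beta\sqrt{\frac{2p}{n}(u+\log J)} .$$

For nonrandom ICV and $p\asymp n$, the error is of order one. This is the order of the fluctuations under constant covolatility (Bai and Silverstein, 2004), so it cannot be reduced.

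Suppose finally that time variation is ignored and (1.1) is inverted from the spectrum of RCV, as in El Karoui (2008). The resulting error has a definite sign.

**Corollary 2.** *In Theorem 3, let $y\le1$. Almost surely, any compactly supported $\widetilde H$ on $[0,\infty)$ with $F=F^{y,\widetilde H}$ satisfies $\widetilde H\succeq H$.*

## 3. Proofs

### 3.1. Preliminaries

We use two forms of Löwner's theorem; see Bhatia (1997, Chapter V). First, a $C^1$ function $g$ on $(0,\infty)$ is operator monotone if and only if the kernel $\{g(u)-g(v)\}/(u-v)$, equal to $g'(u)$ on the diagonal, is positive semidefinite. Second, every operator monotone $g$ has the form
$$g(x)=a+bx+\int_{[0,\infty)}\Big(\frac1{1+s}-\frac1{x+s}\Big)d\nu(s),$$
where $b\ge0$ and $\nu$ is a positive measure with $\int(1+s)^{-2}d\nu<\infty$. In particular, $g$ is concave.

Integrating from $1$ to $x$ shows that each $f\in\mathcal L$ satisfies
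$$f(x)=a_0+ax+\frac b2x^2+\int_{(0,\infty)}\Big(\frac{x-1}{1+s}-\log\frac{x+s}{1+s}\Big)d\nu(s).\tag{3.1}$$
The integrand is nonnegative. There is no atom at $s=0$ because $f$ is bounded near zero. The formula extends to $x=0$ by monotone convergence.

**Lemma 1.** *$F\succeq F'$ if and only if the means agree and $U_F(s)\le U_{F'}(s)$ for all $s>0$.*

*Proof.* Necessity holds because $\pm x$ and $-\log(s+x)$ lie in $\mathcal L$. For sufficiency, apply Tonelli's theorem to (3.1). The quadratic term is covered by monotone convergence, since $2s^2\{x/s-\log(1+x/s)\}\uparrow x^2$ as $s\to\infty$. ∎

The next lemma is a variational form of the known Shannon transform of $F^{y,H}$; see Tulino and Verdú (2004).

**Lemma 2.** *For compactly supported $H$ and $y,s>0$,*
$$U_{F^{y,H}}(s)=\min_{0<\theta\le1}\Big\{\int\log(s+\theta x)\,dH(x)+\frac{\psi(\theta)}y\Big\}.\tag{3.2}$$
*The minimizer is the unique positive solution of*
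$$\theta=1-y\int\frac{\theta x}{s+\theta x}\,dH(x).\tag{3.3}$$

*Proof.* The objective is strictly convex in $\log\theta$, and (3.3) is its stationarity condition. Put $\theta(s)=1-y+ys\,m(-s)$. This lies in $(0,1]$ because $F^{y,H}$ has mass at least $1-1/y$ at zero. Letting $z\to-s$ in (1.1) gives $m(-s)=\int(s+\theta(s)x)^{-1}dH$, so $\theta(s)$ solves (3.3).

By stationarity, the right side of (3.2) has derivative $m(-s)$ in $s$, as does the left side. Both sides are $\log s+o(1)$ as $s\to\infty$. ∎

### 3.2. Proof of Proposition 2

We start in the plane. For independent $\zeta\sim N(0,P)$ and $\zeta'\sim N(0,Q)$ in $\mathbb R^2$, with $P,Q>0$ nonrandom, we claim that
$$E\log\det(\zeta,\zeta')^2=k_1+\log\Big\{\det(P+Q)-\big(\sqrt{\det P}-\sqrt{\det Q}\big)^2\Big\},\tag{3.4}$$
where $k_1$ is an absolute constant.

Applying an invertible matrix $T$ to both vectors adds $\log(\det T)^2$ to both sides. We may therefore assume $P=\operatorname{diag}(a_1,a_2)$ and $Q=\operatorname{diag}(b_1,b_2)$. Put $s_1=\sqrt{a_1b_2}$ and $s_2=\sqrt{a_2b_1}$. Given $\zeta$, the determinant is centered normal with variance $s_1^2g_1^2+s_2^2g_2^2$, where $g_i=\zeta_i/\sqrt{a_i}$. The mean value property of $\log|\cdot|$ gives
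$$\frac1{2\pi}\int_0^{2\pi}\log(s_1^2\cos^2\phi+s_2^2\sin^2\phi)\,d\phi
=\frac1{2\pi}\int_0^{2\pi}\log\Big|\frac{s_1+s_2}2+\frac{s_1-s_2}2e^{2i\phi}\Big|^2d\phi
=2\log\frac{s_1+s_2}2 .$$
This classical average also underlies the formula of Avila and Bochi (2002). Passing to polar coordinates for $(g_1,g_2)$, we obtain
$$E\log\det(\zeta,\zeta')^2=k_1+2\log\big(\sqrt{a_1b_2}+\sqrt{a_2b_1}\big).\tag{3.5}$$
Expanding the square gives (3.4).

Now let $\xi\sim N(0,A)$ and $\xi'\sim N(0,B)$ be independent, and form the $(p+2)\times2$ matrix
$$V=\begin{pmatrix}\xi&\xi'\\1&0\\0&1\end{pmatrix},\qquad \det(V^TV)=\det(I+\xi\xi^T+\xi'\xi'^T).$$
Let $\widetilde\Gamma=(\Gamma,h,h')$ be an independent $2\times(p+2)$ standard Gaussian matrix. We compute $E\log\det(\widetilde\Gamma V)^2$ in two ways.

Given $V$, the matrix $\widetilde\Gamma V$ has the law of $\Gamma_0(V^TV)^{1/2}$, with $\Gamma_0$ a $2\times2$ standard Gaussian matrix. Hence the logarithm is integrable, and its mean is $\Phi_I(A,B)$ plus an absolute constant.

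Given $\Gamma$, the columns $\Gamma\xi+h$ and $\Gamma\xi'+h'$ of $\widetilde\Gamma V$ are independent Gaussian vectors with covariances $P$ and $Q$. By (3.4), for an absolute constant $k_2$,
$$\Phi_I(A,B)=k_2+E\log\Big\{\det(P+Q)-\big(\sqrt{\det P}-\sqrt{\det Q}\big)^2\Big\}.$$
Subtracting this from the same formula for $(\bar A,\bar A)$ proves (2.2).

If the right side of (2.2) vanishes, then $\det P-\det Q$ is the zero polynomial in $\Gamma$. Taking the rows of $\Gamma$ to be $v^T$ and $0$ gives $v^TAv=v^TBv$ for all $v$, so $A=B$.

For monotonicity, fix $\Gamma$ and diagonalize $P$ and $Q$ by one congruence. Along the path in the proposition, the entries $a_i,b_i$ are positive affine functions of $r\in[-1,1]$, and $a_i(-r)=b_i(r)$. The geometric mean is concave, so $\sqrt{a_1b_2}+\sqrt{a_2b_1}$ is concave and even in $r$. It is therefore nonincreasing on $[0,1]$. Now use (3.5) and integrate over $\Gamma$.

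A general $C>0$ reduces to $C=I$ on multiplying both vectors by $C^{-1/2}$. ∎

### 3.3. Proof of Theorem 1

**(a) implies (b).** The returns are independent, with $x_\ell\sim N(0,A_\ell)$. Fix $C>0$ and $R\ge0$. By dominated convergence, $\Phi_C$ is continuous on the compact set of tuples of nonnegative definite matrices with sum $R$.

If two entries of a tuple differ, condition on the other vectors and absorb their contribution into $C$. Proposition 2 shows that averaging the two entries strictly increases $\Phi_C$. A maximizer must therefore have equal entries, and
$$\Phi_C(A_1,\dots,A_k)\le\Phi_C(R/k,\dots,R/k),\qquad R=\sum_{\ell=1}^kA_\ell,\tag{3.6}$$
with equality only if all the $A_\ell$ coincide.

Take $C=sI$. The expected ESDs of $\Sigma_p^{\rm RCV}$ and $\Sigma_p^{\rm RCV^0}$ both have mean $\operatorname{tr}\Sigma_p/p$. Lemma 1, applied to these two distributions, gives (2.1).

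**(b) implies (c).** We use the following bound (Davidson and Szarek, 2001). For a $q\times n'$ standard Gaussian matrix, with probability at least $1-2e^{-t^2/2}$, all singular values lie within $\sqrt q+t$ of $\sqrt{n'}$.

Apply it on each half of $[0,1]$. In the setting of (c), the spectral norms of both RCV matrices then have all moments bounded in $p$, and the LSDs have compact support. By uniform integrability, the two sides of (2.1), divided by $p$, converge to $\int f\,dF$ and $\int f\,dF^{y,H}$.

**(c) implies (a), for $f$ smooth on $(0,\infty)$.** Suppose that $f'$ is not operator monotone, and put $L(u,v)=\{f'(u)-f'(v)\}/(u-v)$. By Löwner's theorem there are $\sigma_1,\dots,\sigma_k>0$ and real $d_1,\dots,d_k$ with
$$\lambda:=\sum_{a,b}L(\sigma_a,\sigma_b)d_ad_b<0 .$$
Rescale so that $|d_a|<\sigma_a$ for all $a$.

Let $n$ be even and let $q\le n$ be a multiple of $k$. Let $\Sigma$ and $D$ be the $q\times q$ diagonal matrices in which each $\sigma_a$, respectively $d_a$, is repeated $q/k$ times. Take $c_t=\Sigma+D$ on the first half of $[0,1]$ and $c_t=\Sigma-D$ on the second. Call the RCV matrix $S$, and put $\Delta=S-\Sigma$. Then
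$$E\Delta=0,\qquad E\Delta_{ij}^2=\frac{1+\delta_{ij}}n(\Sigma_{ii}\Sigma_{jj}+D_{ii}D_{jj}),\qquad E\|\Delta\|^r\le C_r(q/n)^{r/2}\quad(r\ge1).\tag{3.7}$$
The last bound follows from the singular value estimate above.

We need a Taylor expansion that is uniform in $q$. Let $\sigma_*=\min_a\sigma_a$, and let $B$ have spectrum in $\mathcal I=[\sigma_*/2,\,2\max_a\sigma_a]$, with eigenvalues $b_i$ and eigenvectors $v_i$. By the Daleckii–Krein formula (Bhatia, 1997, Section V.3), the Hessian of $\operatorname{tr}f$ at $B$ in direction $\Delta$ is
$$\sum_{i,j}L(b_i,b_j)(v_i^T\Delta v_j)^2 .$$
Approximate $L$ within $\varepsilon$ on $\mathcal I^2$ by a polynomial. This replaces the Hessian, with error at most $\varepsilon\|\Delta\|_F^2$, by a fixed linear combination of terms $\operatorname{tr}(B^a\Delta B^b\Delta)$. That combination changes by at most $C_\varepsilon\|B-\Sigma\|\,\|\Delta\|_F^2$ when $B$ is replaced by $\Sigma$. Hence
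$$\operatorname{tr}f(S)=\operatorname{tr}f(\Sigma)+\operatorname{tr}\{f'(\Sigma)\Delta\}+\frac12\sum_{i,j}L(\Sigma_{ii},\Sigma_{jj})\Delta_{ij}^2+\rho,$$
where $|\rho|\le q(\varepsilon\|\Delta\|^2+C_\varepsilon\|\Delta\|^3)$ if $\|\Delta\|\le\sigma_*/2$. If $\|\Delta\|>\sigma_*/2$, polynomial growth gives $|\rho|\le Cq\|\Delta\|^r$ for some $r\ge3$. By (3.7), $E|\rho|/q=o(q/n)$ as $q/n\to0$, uniformly in $q$.

Subtracting the same expansion for $D=0$, whose RCV we call $S^0$, gives
$$\frac1q\big\{E\operatorname{tr}f(S)-E\operatorname{tr}f(S^0)\big\}=\frac{\lambda}{2k^2}\,\frac qn+O(1/n)+o(q/n).$$
Fix $\eta\in(0,y)$ so small that the right side stays below a negative constant when $n\to\infty$ and $q/n\to\eta$. Add $p-q$ coordinates with zero volatility, where $p/n\to y$. These contribute equally to the two traces.

The resulting RCV has a nonrandom LSD. Indeed, Theorem 1.1 of Heinrich and Podolskij (2014) gives almost sure convergence for bounded nonrandom step covolatility on a fixed partition, provided the normalized traces of all products of spot covariances converge. They do so here. By uniform integrability, $\int f\,dF<\int f\,dF^{y,H}$, which contradicts (c).

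**(c) implies (a), for continuous $f$.** Rescaling $\Theta$ shows that $x\mapsto f(tx)$ satisfies (c) for each $t>0$. So does $f_j(x)=\int f(tx)\chi_j(t)\,dt$, where the $\chi_j$ are smooth probability densities whose supports shrink to $\{1\}$. By the smooth case, $f_j\in\mathcal L$.

The $f_j$ are convex and converge locally uniformly to $f$, so the $f_j'$ are uniformly bounded on compact subsets of $(0,\infty)$. Being concave, they are also uniformly Lipschitz on such sets. A subsequence converges locally uniformly. Its limit is operator monotone and equals $f'$. ∎

### 3.4. Proofs of Theorem 2 and Corollary 1

*Part (i).* If the $A_\ell$ coincide, the two matrices have the same law. Otherwise (3.6) is strict for every $C=sI$, so (2.1) is strict whenever $\nu\ne0$ in (3.1). If $\nu=0$, then $b>0$, and strictness follows from
$$E\operatorname{tr}(\Sigma_p^{\rm RCV})^2=\operatorname{tr}\Sigma_p^2+\sum_\ell\big\{(\operatorname{tr}A_\ell)^2+\operatorname{tr}A_\ell^2\big\}.$$

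*Part (ii).* Replacing $r$ by $e^{-u}r$, with $u>0$, acts on the tuple of return covariances by the $n\times n$ matrix
$$\exp\Big\{-\frac un\sum_{k<\ell}(e_k-e_\ell)(e_k-e_\ell)^T\Big\}.$$
By the Lie product formula, this is a limit of products of matrices $\exp\{-v(e_k-e_\ell)(e_k-e_\ell)^T\}$ with $v>0$. Each factor preserves the sum of two covariances and multiplies their difference by $e^{-2v}$. By Proposition 2, it does not decrease $\Phi_{sI}$. Continuity and Lemma 1 finish the proof.

*Part (iii).* Given $\mathcal F_{\tau_{\ell-1}}$, the return $x_\ell$ is $N(0,A_\ell)$. Put
$$C_\ell=sI+\sum_{k\le\ell}x_kx_k^T,\qquad R_\ell=\Sigma_p-\sum_{k\le\ell}A_k .$$
Then $R_\ell\ge0$ is $\mathcal F_{\tau_{\ell-1}}$-measurable, and $R_n=0$. Define $V_k(C,R)=\Phi_C(R/k,\dots,R/k)$, with $k$ arguments, and $V_0(C,0)=\log\det C$. Inequality (3.6), applied to $A_\ell$ and $n-\ell$ equal shares of $R_\ell$, gives
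$$E\big[V_{n-\ell}(C_\ell,R_\ell)\mid\mathcal F_{\tau_{\ell-1}}\big]\le V_{n-\ell+1}(C_{\ell-1},R_{\ell-1}).$$
Thus $E\log\det C_n\le V_n(sI,\Sigma_p)$. Since $E\Sigma_p^{\rm RCV}=\Sigma_p$, Lemma 1 applies. ∎

*Proof of Corollary 1.* Write $S$ for RCV. The Frobenius, von Neumann and Stein losses are
$$\operatorname{tr}\{f(S)-f(\Sigma_p)-f'(\Sigma_p)(S-\Sigma_p)\}$$
with $f(x)=x^2$, $x\log x$ and $-\log x$. Since $S$ is unbiased, the risk is $E\operatorname{tr}f(S)-\operatorname{tr}f(\Sigma_p)$. Apply (2.1), using $-\log(s+x)$ and $s\downarrow0$ in the last case.

The squared Bures–Wasserstein distance is $\operatorname{tr}S+\operatorname{tr}\Sigma_p-2\operatorname{tr}(\Sigma_p^{1/2}S\Sigma_p^{1/2})^{1/2}$. Apply (2.1) to the process $\Sigma_p^{1/2}X$ with $f(x)=-\sqrt x$. ∎

### 3.5. Proof of Proposition 3

We follow a log-determinant that combines the RCV accumulated so far with a fraction of the ICV still to come. Related potentials are used by Lai and Wei (1982) and Batson, Spielman and Srivastava (2012). The remaining ICV is not adapted, so we run the argument for each candidate $M_j$.

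*Step 1: a truncated logarithm.* Let $\varphi(b)=\log b$ for $b\ge s$, and $\varphi(b)=\log s+(b-s)/s$ for $b<s$. For symmetric $B$,
$$\operatorname{tr}\varphi(B)=\min_{0<G\le I/s}\{\operatorname{tr}(GB)-\log\det G-p\},\tag{3.8}$$
and the minimum is attained at $G=\varphi'(B)$. Indeed, in an eigenbasis of $G$, concavity gives
$$\operatorname{tr}\varphi(B)\le\sum_i\varphi(B_{ii})\le\sum_i(G_{ii}B_{ii}-\log G_{ii}-1),$$
and equality at $G=\varphi'(B)$ is immediate. By (3.8), $\operatorname{tr}\varphi$ is $1/s$-Lipschitz in trace norm.

*Step 2: a pathwise inequality.* Fix $M=M_j$. Let $\theta\in(0,1]$ be the minimizer in (3.2) for $H=F^M$ and $y=p/n$; it is $\mathcal F_0$-measurable. Define the $\mathcal F_{\tau_\ell}$-measurable matrices
$$B_\ell=sI+\sum_{k\le\ell}x_kx_k^T+\theta\Big(M-\sum_{k\le\ell}A_k\Big),$$
$$D_\ell=(sI-B_\ell)_+,\qquad G_\ell=(B_\ell+D_\ell)^{-1}=\varphi'(B_\ell).$$
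Since $sI-B_\ell\le\theta(\Sigma_p-M)\le KI$, Weyl's monotonicity theorem gives
$$\|D_\ell\|\le K,\qquad \operatorname{tr}D_\ell\le\|\Sigma_p-M\|_1.\tag{3.9}$$

Consider one step. Write $G=G_{\ell-1}$, $D=D_{\ell-1}$, $x=x_\ell$, $A=A_\ell$ and $q=x^TGx$. Put
$$G'=(G^{-1}+xx^T)^{-1}=G-\frac{Gxx^TG}{1+q}.$$
Then $0<G'\le I/s$, $B_{\ell-1}=G^{-1}-D$ and $B_\ell=G'^{-1}-D-\theta A$. Use (3.8) with the minimizer $G$ for $B_{\ell-1}$ and the trial matrix $G'$ for $B_\ell$. This yields
$$\operatorname{tr}\varphi(B_\ell)-\operatorname{tr}\varphi(B_{\ell-1})\le\log(1+q)-\theta\operatorname{tr}(GA)+\frac{x^TG(D+\theta A)Gx}{1+q}.$$
We have
$$\log(1+q)\le\psi(\theta)+\theta q,\qquad GDG=D/s^2,\qquad x^TGAGx\le\|A\|q/s .$$
Set $T_\ell=\theta G_\ell+D_\ell/s^2$, so that $\|T_\ell\|\le\beta$. The increment above is then at most
$$\psi(\theta)+\big\{x_\ell^TT_{\ell-1}x_\ell-\operatorname{tr}(T_{\ell-1}A_\ell)\big\}+\|A_\ell\|\Big(\frac{\operatorname{tr}D_{\ell-1}}{s^2}+\frac1s\Big).\tag{3.10}$$
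Let $N^{(j)}$ be the sum over $\ell$ of the terms in braces.

At the two ends, Lemma 2 and the Lipschitz property give
$$\operatorname{tr}\varphi(B_0)+n\psi(\theta)\le pU_{F_p^0}(s)+\frac{\|\Sigma_p-M\|_1}{s},$$
$$\log\det(sI+\Sigma_p^{\rm RCV})\le\operatorname{tr}\varphi(B_n)+\frac{\|\Sigma_p-M\|_1}{s}.$$
Sum (3.10), using (3.9) and $\sum_\ell\|A_\ell\|\le K$. For every $j$ we obtain
$$\log\det(sI+\Sigma_p^{\rm RCV})\le pU_{F_p^0}(s)+\frac Ks+2\beta\|\Sigma_p-M_j\|_1+N^{(j)}.\tag{3.11}$$

*Step 3: the martingale terms.* For $t\in(\tau_{\ell-1},\tau_\ell]$, put $Y_t=X_t-X_{\tau_{\ell-1}}$ and $T(t)=T_{\ell-1}$. By Itô's formula,
$$N^{(j)}=2\int_0^1Y_t^TT(t)\,dX_t .$$
Its quadratic variation is at most $4K\beta^2\mathcal V$, where $\mathcal V=\int_0^1|Y_t|^2dt$ does not depend on $j$.

Let $h=\kappa/n$, and for $0\le r\le h$ put $Y_{\ell,r}=X_{(\tau_{\ell-1}+r)\wedge\tau_\ell}-X_{\tau_{\ell-1}}$. The exponential supermartingale gives
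$$E\big[e^{v^TY_{\ell,r}}\mid\mathcal F_{\tau_{\ell-1}}\big]\le e^{Kh|v|^2/2},\qquad v\in\mathbb R^p .$$
Integrating over $v\sim N(0,I/(2Kh))$ yields
$$E\big[e^{|Y_{\ell,r}|^2/(4Kh)}\mid\mathcal F_{\tau_{\ell-1}}\big]\le2^{p/2}.$$
Since $\mathcal V\le\sum_\ell\int_0^h|Y_{\ell,r}|^2dr$, Jensen's inequality in $r$ and successive conditioning give $Ee^{\mathcal V/(4Kh^2)}\le2^{np/2}$. Therefore
$$P(\mathcal V>4K\kappa^2p/n)\le(\sqrt2/e)^{np}\le e^{-np/2}.$$

Outside this event, each $N^{(j)}$ has quadratic variation at most $w=16K^2\kappa^2\beta^2p/n$. A continuous local martingale $N$ started at zero satisfies $P(N_1>a,\ \langle N\rangle_1\le w)\le e^{-a^2/(2w)}$. Take $a=\sqrt{2w(u+\log J)}$, sum over $j$, and use (3.11). ∎

### 3.6. Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Suppose first that the drift is zero. In the notation of Step 3, $E\mathcal V\le K\kappa^2p/n$ and
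$$\Sigma_p^{\rm RCV}-\Sigma_p=\int_0^1(Y_t\,dX_t^T+dX_t\,Y_t^T).$$
Itô's isometry gives
$$E\{\operatorname{tr}(\Sigma_p^{\rm RCV}-\Sigma_p)\}^2\le4K\,E\mathcal V=O(1),\qquad E\|\Sigma_p^{\rm RCV}-\Sigma_p\|_F^2\le4Kp\,E\mathcal V=O(p).$$
Let $F_p$ be the ESD of RCV. These bounds, together with Proposition 3 for $u=p$ and (A.iv), show that for each $s>0$
$$\int x\,dF_p=\int x\,dF^{\Sigma_p}+o_P(1),\qquad\int x^2dF_p=O_P(1),\qquad U_{F_p}(s)\le U_{F_p^0}(s)+o_P(1).\tag{3.12}$$

A drift satisfying (A.iii) changes the $p\times n$ matrix of returns by $O(1)$ in Frobenius norm. It therefore changes RCV by $O_P(\sqrt p)$ in trace norm, and (3.12) remains true.

The first two relations in (3.12) imply that $F$ and $H$ have the same mean almost surely. In the third, bound $U_{F_p^0}(s)$ by the objective in (3.2) at a fixed $\theta$, and pass to a subsequence along which convergence is almost sure. Since $\log(s+x)$ is bounded below and $F^{\Sigma_p}$ is supported in $[0,K]$, we get
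$$U_F(s)\le\int\log(s+\theta x)\,dH(x)+\frac{\psi(\theta)}y.\tag{3.13}$$
This holds almost surely for all rational $s>0$ and $\theta\in(0,1]$, and so for all of them by continuity. Lemmas 2 and 1 give $F\succeq F^{y,H}$.

Finally,
$$\sqrt x=\frac1{2\pi}\int_0^\infty\log(1+x/s)\,s^{-1/2}ds .$$
If the square-root moments agree, the continuous nonnegative function $U_{F^{y,H}}-U_F$ must vanish identically. Differentiating shows that the Stieltjes transforms agree on the negative half-line, so the distributions agree. ∎

*Proof of Corollary 2.* Given $\sigma>0$, put
$$\theta=1-y\int\frac{x}{\sigma+x}\,d\widetilde H(x),\qquad s=\theta\sigma .$$
Since $y\le1$, we have $\theta\in(0,1]$, and $\theta$ solves (3.3) for $\widetilde H$. By Lemma 2,
$$U_F(s)=\log\theta+U_{\widetilde H}(\sigma)+\psi(\theta)/y .$$
Comparison with (3.13) gives $U_{\widetilde H}(\sigma)\le U_H(\sigma)$. The means of $\widetilde H$, $F$ and $H$ agree, so Lemma 1 applies. ∎

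## 4. Examples

In both designs $p=n$, the drift is zero and the times are equally spaced.

### 4.1. Design I, piecewise constants

For bounded nonrandom covolatility, Wick's formula gives
$$\frac1pE\operatorname{tr}(\Sigma_p^{\rm RCV})^3=\frac1p\operatorname{tr}\Sigma_p^3+\frac3p\sum_\ell\operatorname{tr}A_\ell\,\operatorname{tr}(A_\ell\Sigma_p)+\frac1p\sum_\ell(\operatorname{tr}A_\ell)^3+o(1).$$
Take independent assets in two groups of equal size, with integrated variances $1$ and $3$. The table lists the spot variances of the two groups in three models with this ICV.

| First half of $[0,1]$ | Second half | Third moment of the LSD |
|---|---|---|
| $(1,\ 3)$ | $(1,\ 3)$ | $14+30+8=52$ |
| $(1.5,\ 4.5)$ | $(0.5,\ 1.5)$ | $14+37.5+14=65.5$ |
| $(1.5,\ 2.6)$ | $(0.5,\ 3.4)$ | $14+29.9475+8.015=51.9625$ |

The second model is in class $\mathcal C$ and raises the moment, as it must. The third lowers it. Thus the order $\succeq$ cannot be replaced by the convex order, even for well-conditioned diagonal covolatility.

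### 4.2. Design II, feedback through eigenvectors

On $((\ell-1)/n,\ell/n]$, let $\Theta_t$ be the orthogonal projection onto the orthogonal complement of $x_1,\dots,x_{\ell-1}$. Assumptions (A.i)–(A.iii) hold. The returns are mutually orthogonal and almost surely nonzero, and $n|x_\ell|^2\sim\chi^2_{n-\ell+1}$.

The vector $x_k$ is fixed by the first $k$ projections and annihilated by the others. Hence the ICV has eigenvalues $1/n,2/n,\dots,1$. The RCV has eigenvalues $|x_\ell|^2$, with means $(n-\ell+1)/n$ and variances at most $2/n$.

Both LSDs are therefore uniform on $[0,1]$, and sampling causes no spreading at all. In particular,
$$\int x^2dF=\frac13<\frac13+\frac14=\int x^2dF^{1,H}.$$
So (A.iv) cannot be dropped from Theorem 3. The example also shows that a nonrandom ICV *spectrum* is not enough in Theorem 2(iii) or Theorem 3.

## 5. Conclusion and discussions

The question of Section 1.3 has the following answer.

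- For a given ICV, constant covolatility minimizes $E\operatorname{tr}f(\mathrm{RCV})$ in all dimensions and sample sizes exactly when $f'$ is operator monotone. Passing to the limit $p/n\to y$ admits no further functions.
- For these functions, the excess over the Wishart value increases with the amplitude of the time variation.
- The limiting inequality holds under leverage and endogenous sampling whenever the ICV can be approximated from $\exp\{o(p^2)\}$ candidates. Without that condition it can fail.

Theorem 3 requires a bound on $\|c_t\|$, which Theorems 1 and 2 do not, and none of the results allows microstructure noise. We have also not determined which distributions $F\succeq F^{y,H}$ occur as LSDs of RCV.
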